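\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\TK}{\mathtt{TK}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\av}{\mathtt{av}}
\newcommand{\Rob}{\mathtt{rob}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\SID}{\mathsf{SID}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{Coalition logics over Borel games\\ with countably many agents and actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent For finitely many agents, Li and Ju gave one completeness proof for the eight coalition logics determined by seriality, independence of agents, and determinism. We ask whether the eight logics still behave alike when there are countably infinitely many agents and the coalitions form a countable algebra containing the singletons. We consider Borel models with countably many actions, and read independence as in strategic games: the available action profiles form a product. Six of the logics are strongly complete for these models. The two that combine independence with determinism are only weakly complete. Their consequence relation is $\Pi^1_3$-hard, and it is $\Pi^1_3$-complete if all coalitions are finite or cofinite. One computable set of formulas of modal depth three has such a model exactly if there is a nonconstructible real. Strong completeness returns if we give up measurability, allow continuum many actions, or only require merges of two joint actions. For finitely many outcomes, we also characterize the effectivity functions of Borel games by playability and one new law.

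\medskip
\noindent\textbf{Keywords:} coalition logics, infinitely many agents, Borel games, strong completeness, effectivity functions, projective hierarchy
\end{abstract}

\section{Introduction}

\subsection{Eight coalition logics}

In Coalition Logic \cite{Pau02}, the formula $[C]\phi$ says that the coalition $C$ has an available joint action ensuring $\phi$. Li and Ju \cite{LJa} isolated three assumptions of its models: \emph{seriality} ($\mathsf S$), \emph{independence of agents} ($\mathsf I$), and \emph{determinism} ($\mathsf D$). In \cite{LJb}, they proved the completeness of all eight resulting logics by a single argument.

The models built in that argument use two devices. Agents vote for goals, and a goal is enforced when its coalition votes for it unanimously. Under determinism, a second device selects one outcome among those left open by the votes. This is the function $\mathtt{impeach}$, a modular sum of numbers played by the agents. Its purpose is that \emph{every agent can give it any value, once the actions of the others are fixed}.

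\subsection{Infinitely many agents}

Games with countably many players go back at least to Peleg \cite{Pel69}; see \cite{AFPS21} for recent work. In a typical game of this kind, every player has finitely or countably many actions, all combinations of actions can be played, and the result is a Borel function of the action profile. Measurability is what makes mixed strategies and expected payoffs meaningful.

Voting works just as well with infinitely many agents, but their numbers cannot be added up. Separating the three assumptions shows where this matters. Without determinism, no sum is needed. Without independence, the profiles with an undefined sum can be declared unavailable. With both assumptions, neither way out is open.

Is this only a defect of one construction, or do independence and determinism together create new laws? If they do, can these laws be axiomatized, perhaps with infinitary rules?

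\subsection{Our work}

We take countably infinitely many agents and a countable Boolean algebra of coalitions that contains the singletons. We call a model \emph{tame} if it has countably many actions, its outcome relation and truth sets are Borel, and, when independence is assumed, its available profiles form a product at every state. We prove the following.

\begin{enumerate}
\item The six systems other than $\ID$ and $\SID$ are strongly complete for tame models. The systems $\ID$ and $\SID$ are weakly complete for tame models. They are strongly complete if any one of the three tameness requirements is removed (Theorems \ref{thm:strong} and \ref{thm:weak}).

\item Independence and determinism do create a new law. On a finite set of outcomes, the effectivity functions of Borel games with countably many actions are exactly the playable ones that obey this law (Theorem \ref{thm:rep}).

\item For $\ID$ and $\SID$, consequence over tame models is $\Pi^1_3$-hard, already for premises of modal depth three. It is $\Pi^1_3$-complete if all coalitions are finite or cofinite (Theorem \ref{thm:main}). So no Borel system of rules with countably many premises captures it, and ZFC, if consistent, does not decide all its computable instances (Corollaries \ref{cor:rules} and \ref{cor:L}).
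\end{enumerate}

Note that $\SID$ is Coalition Logic itself, and that we add no new kind of operator to its language.

The completeness theorems of \cite{Pau02,GvD06,LJa,LJb}, the representation theorems of \cite{Pau02,GJT13,CJA26}, and the study of intermediate logics in \cite{WD26} all concern finitely many agents. In that setting, strong completeness of the eight systems follows from weak completeness by first-order compactness. Effectivity functions with infinitely many players have been studied in connection with core stability \cite{Abd87}. Failures of strong completeness and of decidability are known for strategic logics with richer languages, containing probabilities \cite{NR19} or quantifiers over actions \cite{CGM25}.

We use several ideas from earlier work. Voting combined with a sum comes from \cite{Pau02,GvD06,LJb}. It is known from infinite hat puzzles that infinite analogues of parity can be obtained by choosing representatives, and that they cannot have the Baire property \cite{HT08,GLR15}. Example \ref{ex:tallies}(b) and Lemma \ref{lem:stable} are versions of these two facts. Projective completeness of a Borel solvability problem has a precedent in the $\Sigma^1_2$-completeness of Borel graph coloring \cite{TV21}, whose proof we do not use. To our knowledge, Borel semantics for coalition logics with infinitely many agents has not been investigated before.

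Section \ref{sec:setting} fixes the setting. Sections \ref{sec:complete}, \ref{sec:powers} and \ref{sec:complexity} prove the three groups of results in turn. Section \ref{sec:further} lists some open questions.

\section{The eight coalition logics with countably many agents}
\label{sec:setting}

We work in ZFC unless we say otherwise. For standard descriptive set theory, see \cite{Kec95,Mos09}. Countable sets carry the discrete topology, and products carry the product topology.

\subsection{General concurrent game models}

Let $\AG=\N$. Fix a countable Boolean algebra $\mathcal C$ of subsets of $\AG$ containing all singletons. Its elements are the \textbf{coalitions}. The smallest example is the \textbf{finite--cofinite algebra}. We write $a$ for $\{a\}$ and $\overline C$ for $\AG\setminus C$. Two functions with the same domain are \textbf{finite variants} if they differ at only finitely many arguments. Fix a countably infinite set $\mathtt{AP}$ of atomic propositions.

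\begin{definition}[Models]
A \textbf{model} is a tuple $M=(\ST,\AC,\out,\mathtt{lab})$, where $\ST$ and $\AC$ are nonempty sets of states and actions, $\out:\ST\times\AC^{\AG}\to\mathcal P(\ST)$, and $\mathtt{lab}:\ST\to\mathcal P(\mathtt{AP})$. Elements of $\AC^C$ are \textbf{joint actions} of $C$, and those of $\AC^{\AG}$ are \textbf{profiles}. Put
\[
\out_C(s,\sigma_C)=\bigcup\{\out(s,\sigma)\mid\sigma_C\subseteq\sigma\},
\qquad
\av_C(s)=\{\sigma_C\mid\out_C(s,\sigma_C)\neq\emptyset\}.
\]
The joint actions in $\av_C(s)$ are \textbf{available} at $s$.
\end{definition}

\begin{definition}[Properties of models]
A model is
\begin{itemize}
\item \textbf{serial} if $\av_C(s)\neq\emptyset$ for all $s$ and $C$;
\item \textbf{independent} if $\sigma_C\cup\sigma_D\in\av_{C\cup D}(s)$ whenever $C\cap D=\emptyset$, $\sigma_C\in\av_C(s)$ and $\sigma_D\in\av_D(s)$;
\item \textbf{fully independent} if $\av_{\AG}(s)=\prod_{a\in\AG}\av_a(s)$ for all $s$;
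\item \textbf{deterministic} if every set $\out(s,\sigma)$ has at most one element.
\end{itemize}
\end{definition}

Full independence implies independence. For finitely many agents the two are equivalent. The first is the usual convention for strategic games, and the second is the formulation in \cite{LJb}. We treat both.

Throughout, $\X$ ranges over the strings $\epsilon,\mathsf S,\mathsf I,\mathsf D,\mathsf{SI},\mathsf{SD},\ID,\SID$. An \textbf{$\X$-model} is a model that is serial if $\mathsf S\in\X$, independent if $\mathsf I\in\X$, and deterministic if $\mathsf D\in\X$.

\subsection{Language and semantics}

The countable language $\Phi$ is given by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid[C]\phi
\qquad(p\in\mathtt{AP},\ C\in\mathcal C).
\]
Atoms and Boolean connectives are interpreted as usual. We put $M,s\Vdash[C]\phi$ if some $\sigma_C\in\av_C(s)$ \textbf{ensures} $\phi$, meaning that $\phi$ is true throughout $\out_C(s,\sigma_C)$. In particular, $[\emptyset]\phi$ says that $s$ has successors and all of them satisfy $\phi$.

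\begin{definition}[Borel models and tame models]
A model is \textbf{Borel} if $\ST$ and $\AC$ are standard Borel spaces, the set $\{(s,\sigma,t)\mid t\in\out(s,\sigma)\}$ is Borel, and the truth set of every formula is Borel. A \textbf{tame $\X$-model} is an $\X$-model such that
\begin{itemize}
\item[(T1)] it is fully independent if $\mathsf I\in\X$;
\item[(T2)] $\AC$ is countable;
\item[(T3)] it is Borel.
\end{itemize}
We write $\Gamma\models^{\mathrm t}_{\X}\phi$ if $\phi$ is true at every state of a tame $\X$-model at which $\Gamma$ is true.
\end{definition}

We cannot ask for countably many states here. Under full independence, the formulas $[a]p_a\wedge[a]\neg p_a$, for $a\in\AG$, force continuum many successors.

\subsection{Axiomatic systems}

\begin{definition}[The system $\X$, from \cite{LJb}]
The axioms are the propositional tautologies and the following:

\medskip
\begin{tabular}{rll}
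$\mathtt{NAAA}$: & $\neg[C]\bot$ & \\
$\mathtt{MG}$: & $[\emptyset](\phi\to\psi)\to([C]\phi\to[C]\psi)$ & \\
$\mathtt{MC}$: & $[C]\phi\to[D]\phi$, for $C\subseteq D$ & \\
$\mathtt{Ser}$: & $[C]\top$ & if $\mathsf S\in\X$\\
$\mathtt{IA}$: & $([C]\phi\wedge[D]\psi)\to[C\cup D](\phi\wedge\psi)$, for $C\cap D=\emptyset$ & if $\mathsf I\in\X$\\
$\mathtt{Det}$: & $[C](\phi\vee\psi)\to([C]\phi\vee[\AG]\psi)$ & if $\mathsf D\in\X$
\end{tabular}
\medskip

\noindent The rules are modus ponens and $\mathtt{CN}$: from $\phi$, infer $[C]\psi\to[\emptyset]\phi$. A set of formulas is \textbf{$\X$-consistent} if no finite conjunction of its members has a derivable negation.
\end{definition}

Soundness for $\X$-models is checked as for finitely many agents. The system is \textbf{strongly complete} for a class of $\X$-models if every $\X$-consistent set is satisfiable in the class, and \textbf{weakly complete} if every $\X$-consistent formula is.

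\begin{fact}[\cite{LJb}]
Every system $\X$ derives the following:

$\mathtt{CEA}$: $[C]\phi\to[\emptyset]\top$;

$\mathtt{Mon}$: from $\phi\to\psi$, infer $[C]\phi\to[D]\psi$, for $C\subseteq D$;

$\mathtt{SIA}$: $([\emptyset]\phi\wedge[C]\psi)\to[C](\phi\wedge\psi)$.
\end{fact}

The number of agents is irrelevant to this fact. $\mathtt{CEA}$ follows by $\mathtt{CN}$. $\mathtt{Mon}$ follows by $\mathtt{CN}$, $\mathtt{MG}$ and $\mathtt{MC}$. For $\mathtt{SIA}$, apply $\mathtt{Mon}$ to $\phi\to(\psi\to\phi\wedge\psi)$ and use $\mathtt{MG}$.

\section{Completeness results}
\label{sec:complete}

\subsection{Our approach: tallies}

We abstract the property of the modular sum that is needed, and then build a canonical model from any function with this property.

\begin{definition}[Tallies]
A \textbf{tally} is a triple $(\TK,Q,h)$, where $\TK$ is a set of \textbf{tickets}, $\emptyset\neq Q\subseteq\TK^{\AG}$, and $h:Q\to\Z$, such that:
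\begin{enumerate}
\item if $x,y\in Q$ and $D\subseteq\AG$, then $x|_D\cup y|_{\overline D}\in Q$;
\item for all $x\in Q$, $a\in\AG$ and $k\in\Z$, some $x'\in Q$ agrees with $x$ outside $a$ and has $h(x')=k$.
\end{enumerate}
It is \textbf{total} if $Q=\TK^{\AG}$, and \textbf{countable} if $\TK$ is countable. It is \textbf{Borel} if $\TK$ is a standard Borel space and $Q$ and $h$ are Borel.
\end{definition}

\begin{example}[Three tallies]
\label{ex:tallies}
Any two of these three properties can be combined.
\begin{itemize}
\item[(a)] \emph{Countable and Borel.} Let $\TK=\Z$, let $Q$ consist of the finite variants of the zero function, and let $h$ be the sum.

\item[(b)] \emph{Total and countable.} Let $\TK=\Z$. Choose a representative of every class of finite variants in $\Z^{\AG}$. Put $h(x)=\sum_a(x(a)-x^*(a))$, where $x^*$ represents the class of $x$.

\item[(c)] \emph{Total and Borel.} Let $\TK=\Z\times\Z^{\AG}$. Agent $a$ plays an integer $n(a)$ and a guess $\gamma_a$ at the whole function $n$. If some guess is a finite variant of $n$, let $b$ be the least agent with such a guess, and let the value of $h$ be $\sum_a(n(a)-\gamma_b(a))$. Otherwise let it be $0$. An agent can first make her guess equal to $n$ and then change her integer. The second change does not affect $b$, so she can obtain any value.
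\end{itemize}
\end{example}

\subsection{Canonical models}

Fix $\X$. If $\mathsf D\in\X$, fix a tally $(\TK,Q,h)$. If $\mathsf D\notin\X$, let $\TK$ be a singleton and $Q=\TK^{\AG}$. List the formulas as $(\theta_k)_{k\in\Z}$. For a consistent set $\Delta$, let $\mathtt{Lin}(\Delta)$ be the maximal consistent set produced by Lindenbaum's construction along a fixed enumeration of $\Phi$.

\begin{definition}[The canonical model]
The states are the maximal $\X$-consistent sets, and $\mathtt{lab}(s)=s\cap\mathtt{AP}$. Let $\AC=\Phi\times\TK$. The first component of an action is a \textbf{vote}, and to \textbf{abstain} is to vote for $\top$.

The \textbf{support} of a profile $\sigma$ at $s$ is the set of formulas $[A]\phi\in s$ such that all members of $A$ vote for $[A]\phi$. Let $\Delta(s,\sigma)$ consist of all $\phi$ such that some $[A]\phi$ is in the support, together with, if $\mathsf D\in\X$, all $\neg\chi$ such that $[\AG]\chi\notin s$.

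The profile $\sigma$ is \textbf{admissible} at $s$ if $[\emptyset]\top\in s$, its tickets form an element of $Q$, and, in case $\mathsf I\notin\X$, at most one formula of its support has a nonempty coalition. If $\sigma$ is not admissible, put $\out(s,\sigma)=\emptyset$. If it is admissible, define $\out(s,\sigma)$ as follows.
\begin{itemize}
\item If $\mathsf D\notin\X$, it is the set of all states including $\Delta(s,\sigma)$.
\item If $\mathsf D\in\X$, let $k$ be the value of $h$ on the tickets. The only outcome is $\mathtt{Lin}(\Delta(s,\sigma)\cup\{\theta_k\})$ if $\Delta(s,\sigma)\cup\{\theta_k\}$ is consistent, and $\mathtt{Lin}(\Delta(s,\sigma))$ otherwise.
\end{itemize}
\end{definition}

Distinct formulas of a support have disjoint coalitions, since every agent has one vote. The next lemma, applied to $[\AG]\bot$, shows that $\Delta(s,\sigma)$ is consistent for admissible $\sigma$. So the model is well defined, and its available profiles are the admissible ones.

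\begin{lemma}[Consistency]
\label{lem:cons}
Let $\sigma$ be admissible at $s$, let $B$ include every coalition of its support, and let $[B]\psi\notin s$. Then $\Delta(s,\sigma)\cup\{\neg\psi\}$ is consistent.
\end{lemma}

\begin{proof}
Assume not. Then a formula
\[
(\phi_1\wedge\dots\wedge\phi_m)\to(\psi\vee\chi_1\vee\dots\vee\chi_l)
\]
is derivable, where the $[A_i]\phi_i$ are distinct formulas of the support, $[\AG]\chi_j\notin s$ for all $j$, and $l=0$ if $\mathsf D\notin\X$. We may assume $m\geq1$, as $[\emptyset]\top$ is in the support. By $\mathtt{IA}$ if $\mathsf I\in\X$, and by $\mathtt{SIA}$ otherwise, $[\bigcup_iA_i]\bigwedge_i\phi_i\in s$. By $\mathtt{Mon}$, $[B](\psi\vee\chi_1\vee\dots\vee\chi_l)\in s$. Applying $\mathtt{Det}$ $l$ times gives $[B]\psi\in s$, a contradiction.
\end{proof}

\begin{lemma}[Truth]
\label{lem:truth}
In the canonical model, $\phi$ is true at $s$ if and only if $\phi\in s$.
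\end{lemma}

\begin{proof}
We use induction on formulas. Only the modal case needs an argument.

Assume $[A]\phi\in s$. By $\mathtt{CEA}$, $[\emptyset]\top\in s$. Take a profile $\sigma$ with tickets in $Q$ in which everybody votes for $[A]\phi$. It is admissible, so $\sigma|_A$ is available. Every admissible extension of $\sigma|_A$ has $[A]\phi$ in its support. So all its outcomes contain $\phi$.

Assume $[B]\psi\notin s$, and let $\sigma_B$ be available. We need an outcome containing $\neg\psi$. Take an admissible extension of $\sigma_B$ and change the votes outside $B$ to abstentions. The support can only shrink, so the resulting profile $\sigma$ is admissible. All coalitions of its support lie within $B$. By Lemma \ref{lem:cons}, $\Delta(s,\sigma)\cup\{\neg\psi\}$ is consistent. If $\mathsf D\notin\X$, we are done. If $\mathsf D\in\X$ and $B=\AG$, then $\neg\psi\in\Delta(s,\sigma)$. If $\mathsf D\in\X$ and $B\neq\AG$, an agent outside $B$ can change her ticket so that $\theta_k=\neg\psi$. This affects neither admissibility nor $\Delta(s,\sigma)$.
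\end{proof}

\subsection{Strong and weak completeness}

\begin{theorem}[Strong completeness]
\label{thm:strong}
~
\begin{enumerate}
\item If $\X\notin\{\ID,\SID\}$, the system $\X$ is strongly complete for tame $\X$-models.
\item If $\X\in\{\ID,\SID\}$, then for any two of (T1), (T2) and (T3), the system $\X$ is strongly complete for the $\X$-models satisfying those two.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:truth}, every consistent set is true at some state of the canonical model. We check the properties of this model.

If $\mathsf S\in\X$, a profile with tickets in $Q$ in which everybody abstains is admissible at every state. If $\mathsf D\in\X$, the model is deterministic by definition. If $\mathsf I\in\X$, then $\av_{\AG}(s)$ is empty or equal to $\Phi^{\AG}\times Q$. So the model is independent by the first condition on tallies, and it is fully independent if $Q=\TK^{\AG}$. The set $\AC$ is countable if $\TK$ is.

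The states form a closed subset of $2^\Phi$, and truth sets are clopen in it by Lemma \ref{lem:truth}. The support and $\Delta(s,\sigma)$ are Borel functions of $s$ and the votes. The consistent sets form a closed subset of $2^\Phi$, and hence, by induction along the enumeration, $\mathtt{Lin}$ is Borel. So the model is Borel if $\mathsf D\notin\X$ or the tally is Borel.

This proves the first item for $\mathsf D\notin\X$. For $\mathsf D$ and $\mathsf{SD}$, use Example \ref{ex:tallies}(a). For the second item, use the three tallies of Example \ref{ex:tallies}.
\end{proof}

\begin{theorem}[Weak completeness]
\label{thm:weak}
For every $\X$, every $\X$-consistent set in which only finitely many coalitions occur has a tame $\X$-model. In particular, all eight systems are weakly complete for tame models.
\end{theorem}

\begin{proof}
Let $G_1,\dots,G_k$ be the atoms of the algebra generated by the coalitions occurring in the set $\Gamma$. Regard them as $k$ agents. A derivation in the system for these agents is also a derivation in our system, so $\Gamma$ is consistent in the former. By the main theorem of \cite{LJb}, every $\X$-consistent formula over finitely many agents has an $\X$-model. For $k$ agents, the $\X$-models form a first-order definable class of two-sorted structures, and formulas have first-order translations. By compactness and the L\"owenheim--Skolem theorem, $\Gamma$ has an $\X$-model for $k$ agents with countably many states and actions.

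Now let one member of each $G_i$ act for $G_i$, and ignore the actions of all other agents. This preserves the truth of $\Gamma$ and gives an $\X$-model satisfying (T1) and (T2). It is Borel, since it has countably many states and outcomes depend on finitely many agents.
\end{proof}

\section{Powers in Borel games}
\label{sec:powers}

Let $W$ be a nonempty finite set. A \textbf{Borel game} on $W$ is a Borel function $g:\prod_{a\in\AG}A_a\to W$, where the $A_a$ are nonempty countable sets. We first show that finite coalitions have limited influence in every such game, whereas infinite coalitions can be given unlimited influence. Both lemmas are also used in Section \ref{sec:complexity}.

\subsection{A stability lemma}

A profile $\tau\in\prod_aA_a$ is \textbf{stable} for $g$ if there is a finite $S\subseteq\AG$ such that $g(\tau')=g(\tau)$ for every finite variant $\tau'\in\prod_aA_a$ of $\tau$ that agrees with $\tau$ on $S$.

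\begin{lemma}[Stability]
\label{lem:stable}
Every Borel game has a profile all of whose finite variants are stable.
\end{lemma}

\begin{proof}
By the Baire property, each $g^{-1}(w)$ differs from an open set $U_w$ by a meager set. Let $Y$ be the union of these meager sets. The maps that transpose two actions of one agent generate a countable group of homeomorphisms of $\prod_aA_a$, whose orbits are the classes of finite variants. So the set of finite variants of members of $Y$ is meager. By the Baire category theorem, some profile $\sigma$ lies outside it.

Let $\tau$ be a finite variant of $\sigma$ and let $w=g(\tau)$. As $\tau\notin Y$, we have $\tau\in U_w$. Take a finite $S$ such that all profiles agreeing with $\tau$ on $S$ lie in $U_w$. Those among them that are finite variants of $\tau$ lie in $U_w\setminus Y$, so they have outcome $w$.
\end{proof}

\begin{example}[Failure of compactness]
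\label{ex:parity}
Let
\[
\Gamma_{\mathrm{par}}=\{[\emptyset]\top\}\cup\{\neg[\overline a]q\wedge\neg[\overline a]\neg q\mid a\in\AG\}.
\]
Every finite subset has a tame $\SID$-model: let everybody play a bit, and let $q$ record the parity of the bits of the finitely many agents concerned. Suppose $\Gamma_{\mathrm{par}}$ is true at a state $s$ of a tame $\ID$-model. The truth value of $q$ at the outcome is a Borel game on $\prod_a\av_a(s)$. Take a stable profile $\tau$, with witness $S$, and an agent $a\notin S$. Then $\tau|_{\overline a}$ ensures $q$ or ensures $\neg q$, a contradiction.
\end{example}

\paragraph{Remarks}
The proof of Lemma \ref{lem:stable} only uses the Baire property. If ZF is consistent, then so is ZF + DC + ``every subset of a Polish space has the Baire property'' \cite{She84}. In that theory, $\Gamma_{\mathrm{par}}$ has no $\ID$-model satisfying (T1) and (T2). So the use of choice in the corresponding case of Theorem \ref{thm:strong} cannot be replaced by dependent choice.

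\subsection{A limit lemma}

\begin{lemma}[Limit functions]
\label{lem:limit}
For every nonempty standard Borel space $Y$, there are a countable set $\mathtt{SG}$ of \textbf{signals} and a Borel function $\lambda:\mathtt{SG}^{\AG}\to Y$ such that:
\begin{enumerate}
\item $\lambda(x)=\lambda(x')$ whenever $x$ and $x'$ are finite variants;
\item for every $x$, every infinite $D\subseteq\AG$ and every $y\in Y$, some $x'$ agrees with $x$ outside $D$ and has $\lambda(x')=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $Y$ is a Borel image of $\N^\N$, we may assume $Y=\N^\N$. Let the signals be the finite sequences of natural numbers. Call agent $n$ a \emph{record holder} if her signal is longer than those of all agents $m<n$. If there are infinitely many record holders and their signals converge pointwise, let $\lambda(x)$ be the limit. Otherwise let it be the zero sequence. This function is Borel.

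Suppose $x$ and $x'$ agree from agent $n_0$ on. Let $\ell$ bound the lengths of the earlier signals in both. An agent whose signal is longer than $\ell$ is a record holder in $x$ exactly if she is one in $x'$. There are only finitely many other record holders. This gives the first item.

For the second item, go through $D$ in increasing order. Let $n\in D$ send an initial segment of $y$ that is longer than the signals of all other agents below the next member of $D$. From $\min D$ on, the record holders are then exactly the members of $D$, and their signals converge to $y$.
\end{proof}

Thus $\lambda$ behaves like an extra agent, who sides with a coalition if it is cofinite and with its opponents otherwise.

\subsection{A representation theorem}

For a Borel game $g$ on $W$, let $E_g(C)$ be the family of all $P\subseteq W$ such that some joint action of $C$ forces the outcome into $P$. Following \cite{Pau02}, we call $E:\mathcal C\to\mathcal P(\mathcal P(W))$ \textbf{playable} if:
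\begin{itemize}
\item[(E1)] each $E(C)$ is closed under supersets, contains $W$, and does not contain $\emptyset$;
\item[(E2)] if $C\cap D=\emptyset$, $P\in E(C)$ and $P'\in E(D)$, then $P\cap P'\in E(C\cup D)$;
\item[(E3)] if $P\notin E(\AG)$, then $W\setminus P\in E(\emptyset)$.
\end{itemize}
By (E1) and (E2), $E$ is monotone in the coalition. For finitely many agents and outcomes, these conditions characterize the effectivity functions of strategic games \cite{Pau02,GJT13}.

\begin{definition}[Robust outcomes]
An outcome $w$ is \textbf{robust outside $C$} if there is a finite $S\subseteq\AG$ such that $\{w\}\in E(\overline F)$ for every finite $F$ disjoint from $C\cup S$. Let $\Rob(C)$ be the set of these outcomes.
\end{definition}

\begin{theorem}[Representation]
\label{thm:rep}
Let $W$ be finite and nonempty. A function $E:\mathcal C\to\mathcal P(\mathcal P(W))$ equals $E_g$ for some Borel game $g$ if and only if it is playable and satisfies:
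\begin{itemize}
\item[\rm(R)] if $P\in E(C)$ and $F$ is a finite set disjoint from $C$, then $P\cap\Rob(C)\in E(\overline F)$.
\end{itemize}
\end{theorem}

For cofinite $C$, we have $\Rob(C)=\{w\mid\{w\}\in E(\AG)\}$, and (R) expresses the axiom $\mathtt{Det}$. In general, (R) does not follow from playability. It fails for $W=\{0,1\}$ if $E(\AG)$ contains all nonempty sets and $E(C)=\{W\}$ for all $C\neq\AG$.

\begin{proof}
\textbf{Necessity.} Playability of $E_g$ is immediate. Let $\sigma_C$ force $P$. Apply Lemma \ref{lem:stable} to the subgame in which every $a\in C$ has only the action $\sigma_C(a)$, and let $\sigma$ be the resulting profile. Let $F$ be finite and disjoint from $C$. Every profile $\tau$ extending $\sigma|_{\overline F}$ belongs to the subgame, so $g(\tau)\in P$. Moreover, $\tau$ is stable in the subgame, say with witness $S$. For every finite $F'$ disjoint from $C\cup S$, the joint action $\tau|_{\overline{F'}}$ forces $\{g(\tau)\}$. Hence $g(\tau)\in\Rob(C)$. So $\sigma|_{\overline F}$ forces $P\cap\Rob(C)$.

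\textbf{Construction of a game.} Let $E$ be playable and satisfy (R). For every $C$, fix one finite set $S_C$ witnessing the robustness of all members of $\Rob(C)$. Take $\lambda$ from Lemma \ref{lem:limit} with $Y=\Z^{\AG}$. A vote is a pair $(A,P)$ with $P\in E(A)$. Fix an enumeration of the votes. An action consists of a vote, an integer and a signal.

Given a profile $\sigma$, let its support be the set of votes $(A,P)$ cast by all members of $A$. Let $K$ be the intersection of their second components. As $W$ is finite, some nonempty finite initial segment of the support already has intersection $K$. Take the shortest one, and let $C$ be the union of its coalitions. These are pairwise disjoint, so $K\in E(C)$ by (E2). Note that $K$ and $C$ only depend on the votes.

Let $n\in\Z^{\AG}$ list the integers played, and let $n^*$ be the value of $\lambda$ on the signals.
\begin{itemize}
\item \emph{Case 1:} $n$ and $n^*$ are finite variants. Put $L=K$ and $k=\sum_a(n(a)-n^*(a))$.
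\item \emph{Case 2:} otherwise. Put $L=K\cap\Rob(C)$ and $k=\sum_{a\in S_C}n(a)$.
\end{itemize}
By (E1) and (R), $L$ is nonempty. Number its elements from $0$ in a fixed order of $W$, and let $g(\sigma)$ be the element with number $k\bmod|L|$. Membership of a given vote in the support is a closed condition, so all these data, and hence $g$, are Borel functions of $\sigma$.

\textbf{The game represents $E$.} If $P\in E(A)$, then $A$ forces $P$ by voting for $(A,P)$.

Assume $P\notin E(B)$ and fix a joint action of $B$. Put $F=\overline B$. Complete the joint action to a profile $\sigma$ in which all members of $F$ vote for $(\emptyset,W)$. Then $C\subseteq B$, so $K\in E(B)$ and $K\not\subseteq P$. We show that $F$ can obtain an outcome outside $P$ by changing only integers and signals.

Assume $F=\emptyset$. By (E3), the vote $(\emptyset,W\setminus P)$ is in the support. So $g(\sigma)\notin P$.

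Assume $F\neq\emptyset$ and Case 1 holds. One member of $F$ can give $k$ any value by changing her integer, and Case 1 continues to hold. So she can select an element of $K\setminus P$.

Assume $F$ is infinite. By Lemma \ref{lem:limit}, it can change its signals so that $n^*=n$. Then the previous paragraph applies.

Finally, assume $F$ is finite and Case 2 holds. By (R), $L\in E(B)$, so $L\not\subseteq P$. If $F$ meets $S_C$, a member of $F\cap S_C$ can select an element of $L\setminus P$. Otherwise $F$ is disjoint from $C\cup S_C$. As $g(\sigma)\in\Rob(C)$, we get $\{g(\sigma)\}\in E(B)$. By (E1), $g(\sigma)\notin P$.
\end{proof}

\section{Tame consequence under independence and determinism}
\label{sec:complexity}

\subsection{Our approach: four quantifiers over reals}

Theorem \ref{thm:rep} might suggest that one infinitary rule restores strong completeness. We show that it does not, by encoding statements of the form
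\[
\exists v\,\forall x\,\exists y\,\forall z\ (\text{a certain set of natural numbers is finite}),
\]
where the variables range over \textbf{reals}, that is, elements of $2^\N$. The labeling of the initial state supplies $v$. Full independence lets infinitely many agents write any $x$ into the next state, one bit each. An ability of the grand coalition supplies $y$, and full independence supplies every $z$. Finiteness comes from Lemma \ref{lem:stable}, by which only finitely many agents can be always able to flip the truth value of an atom.

The converse direction needs a model in which \emph{all} truth sets are Borel, although the modalities quantify over reals. We obtain it from Lemma \ref{lem:limit} and from a normal form in which the witnesses $y$ are dense.

\subsection{A normal form lemma}

We write $x|n$ for the initial segment of $x$ of length $n$. Classes such as $\Sigma^1_3$ are lightface unless we say otherwise.

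\begin{lemma}[Normal form]
\label{lem:nf}
For every $\Sigma^1_3$ predicate $\Psi(u)$ of reals, there are an arithmetical predicate $R$ and a computable set $T$ of quintuples of equally long binary strings such that:
\begin{enumerate}
\item $\Psi(u)$ if and only if $\exists v\,\forall x\,\exists y\,R(u,v,x,y)$;
\item each set $\{y\mid R(u,v,x,y)\}$ is empty or dense;
\item $R(u,v,x,y)$ if and only if, for every real $z$, the following set is finite:
\[
N(u,v,x,y,z)=\{n\mid(u|n,v|n,x|n,y|n,z|n)\in T\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is the usual normal form. Replace $R$ by ``some finite variant of $y$ satisfies $R$''. This predicate is still arithmetical, and it satisfies the first two items.

Since $\neg R$ is $\Sigma^1_1$, there is a computable tree $T_0$ such that $\neg R(u,v,x,y)$ holds exactly if some $f\in\N^\N$ has $(u|k,v|k,x|k,y|k,f|k)\in T_0$ for all $k$. Put a quintuple $(\eta,\alpha,\beta,\gamma,\delta)$ into $T$ if $\delta=0^{f_0}1\cdots0^{f_{k-1}}1$ and $(\eta|k,\alpha|k,\beta|k,\gamma|k,(f_0,\dots,f_{k-1}))\in T_0$. Then $N(u,v,x,y,z)$ is infinite exactly if $z=0^{f(0)}10^{f(1)}1\cdots$ for such an $f$. This gives the third item.
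\end{proof}

\subsection{The set of formulas $\Gamma_u$}

Fix $\Psi$, $R$ and $T$ as in Lemma \ref{lem:nf}. Name the agents $b_n=2n$ and $c_n=2n+1$. Take distinct atoms $q,r,p_0,p_1,\dots$. The \textbf{real of a state} is the sequence of truth values of the $p_n$ there. For a binary string $\alpha$, let $\pi_\alpha$ be the conjunction of literals saying that the real of the current state begins with $\alpha$. Put
\begin{align*}
\mathtt{set}_n&=[b_n]p_n\wedge[b_n]\neg p_n,\\
\mathtt{flip}_{n,\delta}&=\neg[\overline{c_n}](\pi_\delta\wedge q)\wedge\neg[\overline{c_n}](\pi_\delta\wedge\neg q).
\end{align*}
Intuitively, $\mathtt{flip}_{n,\delta}$ says that $c_n$ has the last word on $q$ whenever the others ensure $\pi_\delta$.

\begin{definition}[The set $\Gamma_u$]
For a real $u$, the set $\Gamma_u$ consists of the following formulas, for all $n\in\N$:
\begin{itemize}
\item[(G1)] $\mathtt{set}_n$;
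\item[(G2)] $[\emptyset][\AG]r$;
\item[(G3)] $[\emptyset][\emptyset](r\to\mathtt{set}_n)$;
\item[(G4)] $\pi_\alpha\to[\emptyset]\big(\pi_\beta\to[\emptyset]((r\wedge\pi_\gamma)\to\mathtt{flip}_{n,\delta})\big)$, whenever $(u|n,\alpha,\beta,\gamma,\delta)\in T$.
\end{itemize}
\end{definition}

These formulas have modal depth at most three and contain only finite and cofinite coalitions. The set $\Gamma_u$ is uniformly computable from $u$.

\subsection{From tame models to $\Psi$}

\begin{lemma}[Extraction]
\label{lem:extract}
If $\Gamma_u$ is true at a state of a tame $\ID$-model, then $\Psi(u)$ holds.
\end{lemma}

\begin{proof}
Let $\Gamma_u$ be true at $s_0$, and let $v$ be the real of $s_0$. Fix a real $x$. By (G1), every $b_n$ has an available action ensuring that $p_n$ gets the value $x(n)$. By full independence, these actions are part of one available profile. Its outcome $s_1$ has real $x$. By (G2), $s_1$ has a successor $s_2$ at which $r$ is true. Let $y$ be the real of $s_2$. It suffices to show $R(u,v,x,y)$.

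Fix a real $z$. By (G3), every $b_n$ has an available action at $s_2$ ensuring that $p_n$ gets the value $z(n)$. Let $A_{b_n}$ consist of this action alone, and let $A_{c_n}=\av_{c_n}(s_2)$. By full independence and determinism, every profile in $\prod_aA_a$ has exactly one outcome at $s_2$. The real of this outcome is $z$. The outcome map has a Borel graph, so it is Borel \cite[14.12]{Kec95}. Hence the truth value of $q$ at the outcome is a Borel game. By Lemma \ref{lem:stable}, it has a stable profile $\tau$, with a finite witness $S$.

Let $n\in N(u,v,x,y,z)$. By (G4), $\mathtt{flip}_{n,z|n}$ is true at $s_2$. If $c_n\notin S$, then the available joint action $\tau|_{\overline{c_n}}$ ensures $\pi_{z|n}\wedge q$ or ensures $\pi_{z|n}\wedge\neg q$, which is impossible. So $c_n\in S$. Therefore $N(u,v,x,y,z)$ is finite. As $z$ was arbitrary, $R(u,v,x,y)$ holds.
\end{proof}

\subsection{From $\Psi$ to tame models}

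\begin{lemma}[Realization]
\label{lem:realize}
If $\Psi(u)$ holds, then $\Gamma_u$ is true at a state of a tame $\SID$-model.
\end{lemma}

\begin{proof}
Fix $v$ such that $\forall x\,\exists y\,R(u,v,x,y)$. From now on, we omit the arguments $u$ and $v$. Every set $R_x=\{y\mid R(x,y)\}$ is dense.

\textbf{Construction of a model.} There are four kinds of states:
\begin{itemize}
\item a root $o$, with real $v$;
\item states $s_x$ for $x\in2^\N$, with real $x$;
\item states $s_{x,y}$ for $y\in R_x$, with real $y$;
\item states $t_{z,i}$ for $z\in2^\N$ and $i\in\Z/2\Z$, with real $z$.
\end{itemize}
The atom $r$ is true exactly at the states $s_{x,y}$, and $q$ exactly at the states $t_{z,1}$. Unused atoms are false everywhere. Let $t_*$ be one fixed state of the fourth kind. As $R$ is Borel, the states form a standard Borel space.

Let $\mathcal F$ be the countable set of continuous functions from $2^\N$ to $\Z/2\Z$. Take $\lambda$ from Lemma \ref{lem:limit} with $Y=(2^\N\cup\{*\})\times\mathcal F$. An action consists of a bit, an element of $\mathcal F$, and a signal. Given a profile, let $z(n)$ be the bit played by $b_n$, let $f_n$ be the function played by $c_n$, and let $(y_\infty,f_\infty)$ be the value of $\lambda$ on the signals. The profile has exactly one outcome at every state:
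\begin{itemize}
\item at $o$, the outcome is $s_z$;
\item at $s_x$, it is $s_{x,y_\infty}$ if $y_\infty\in R_x$, and $t_*$ otherwise;
\item at $s_{x,y}$, it is $t_{z,i}$, where
\[
i=f_\infty(z)+\sum_{n\in N(x,y,z)}f_n(z);
\]
\item at a state of the fourth kind, it is that state itself.
\end{itemize}
The sum is finite by Lemma \ref{lem:nf}, because $y\in R_x$. We obtain a fully independent $\SID$-model with countably many actions and a Borel outcome function.

\textbf{The set $\Gamma_u$ is true at $o$.} At $o$ and at every $s_{x,y}$, the bit of $b_n$ fixes the next value of $p_n$. This gives (G1) and (G3). At $s_x$, the grand coalition can put $y_\infty$ into $R_x$. This gives (G2).

For (G4), let $(u|n,v|n,x|n,y|n,\delta)\in T$, and fix a joint action of $\overline{c_n}$ at $s_{x,y}$. It determines $z$. If $z|n\neq\delta$, then $\pi_\delta$ fails at its outcomes. If $z|n=\delta$, then $n\in N(x,y,z)$, and $c_n$ can obtain both values of $i$ by playing constant functions. In both cases, the joint action ensures neither $\pi_\delta\wedge q$ nor $\pi_\delta\wedge\neg q$.

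\textbf{All truth sets are Borel.} This follows from a stronger statement.

\textbf{Claim.} \emph{For every formula $\theta$, there is $m$ such that the truth value of $\theta$ at $t_{z,i}$ depends only on $z|m$ and $i$, its truth value at $s_{x,y}$ depends only on $x|m$ and $y|m$, and its truth value at $s_x$ depends only on $x|m$.}

We use induction on $\theta$. Atoms and Boolean connectives are immediate. Let $m$ work for $\theta$, consider $[C]\theta$, and put $F=\overline C$.

\emph{States $t_{z,i}$.} Here $[C]\theta$ has the same truth value as $\theta$.

\emph{States $s_x$.} Let $O_x=\{t_*\}\cup\{s_{x,y}\mid y\in R_x\}$. Assume $F$ is infinite. By Lemma \ref{lem:limit}, every joint action of $C$ has outcome set $O_x$. So $[C]\theta$ holds exactly if $\theta$ is true throughout $O_x$. Assume $F$ is finite. Then every joint action of $C$ determines the value of $\lambda$, and every value occurs. So $[C]\theta$ holds exactly if $\theta$ is true somewhere in $O_x$.

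It therefore suffices to show that the set of truth values of $\theta$ on $O_x$ depends only on $x|m$. Let $x|m=x'|m$ and $y\in R_x$. By density, some $y'\in R_{x'}$ has $y'|m=y|m$. By the inductive hypothesis, $\theta$ has the same truth value at $s_{x,y}$ and at $s_{x',y'}$, as required.

\emph{States $s_{x,y}$.} A choice of bits by the agents $b_n\in C$ leaves open a set $Z$ of values for $z$. Call such a set a \emph{$C$-cube}.

Assume $F$ is infinite. Then $F$ can produce any $z\in Z$ and, by setting $f_\infty$, either value of $i$. So $[C]\theta$ holds exactly if there is a $C$-cube $Z$ such that $\theta$ is true at $t_{z,i}$ for all $z\in Z$ and both $i$. This does not depend on $x$ and $y$.

Assume $F$ is finite. Call $z$ \emph{exposed} if $c_n\in F$ for some $n\in N(x,y,z)$. We show that $[C]\theta$ holds at $s_{x,y}$ if and only if:
\begin{itemize}
\item[($\dagger$)] there is a $C$-cube $Z$ such that, for every $z\in Z$, $\theta$ is true at one or both of $t_{z,0}$ and $t_{z,1}$, and at both if $z$ is exposed.
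\end{itemize}
Suppose a joint action of $C$ ensures $\theta$, and let $Z$ be its cube. Every $z\in Z$ is produced by some completion. If $z$ is exposed, both values of $i$ can be produced with it. This gives ($\dagger$).

Conversely, let $Z$ be as in ($\dagger$). Put $f(z)=0$ if $\theta$ is true at $t_{z,0}$, and $f(z)=1$ otherwise. By the inductive hypothesis, $f\in\mathcal F$. Let $C$ play the bits defining $Z$, let every $c_n\in C$ play the zero function, and let $C$ choose signals such that $f_\infty=f$. By Lemma \ref{lem:limit}, the last requirement can be met regardless of the signals of $F$. Consider an outcome $t_{z,i}$. If $z$ is exposed, $\theta$ is true there by ($\dagger$). If not, then $i=f(z)$, and again $\theta$ is true there.

Take $m'\geq m$ such that $n\leq m'$ whenever $c_n\in F$. The set of exposed reals, and hence condition ($\dagger$), depends only on $x|m'$ and $y|m'$. This proves the claim, so the model is tame.
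\end{proof}

\subsection{An upper bound}

\begin{lemma}[Upper bound]
\label{lem:upper}
Let $\mathcal C$ be the finite--cofinite algebra and $\X\in\{\ID,\SID\}$. The sets $\Gamma\subseteq\Phi$ that have a tame $\X$-model form a $\Sigma^1_3$ subset of $2^\Phi$.
\end{lemma}

\begin{proof}
We may assume that $\ST$ is a Borel subset of $2^\N$ and, by adding unavailable actions, that $\AC=\N$. One real can code a state $s_0$ together with Borel codes for $\ST$, for the outcome relation $O$, and for candidate truth sets $V_\phi$, $\phi\in\Phi$. Being a Borel code is $\Pi^1_1$, and on Borel codes, membership in the coded set has both a $\Sigma^1_1$ and a $\Pi^1_1$ definition \cite{Mos09}. It suffices to show that correctness of these data is a $\Pi^1_2$ condition.

The following requirements are $\Pi^1_1$: the inclusions $O\subseteq\ST\times\N^{\AG}\times\ST$ and $V_\phi\subseteq\ST$, the Boolean truth conditions, determinism, and that $s_0$ lies in $\ST$ and in $V_\gamma$ for all $\gamma\in\Gamma$. Seriality is $\Pi^1_2$.

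For $A\subseteq\AG\times\N$, let $\mathrm{Av}(s,A)$ say that $A$ lists the available individual actions at $s$:
\[
\forall a,k\ \big((a,k)\in A\leftrightarrow\exists\sigma,t\,(\sigma(a)=k\wedge O(s,\sigma,t))\big).
\]
This is $\Delta^1_2$. Full independence says that $\mathrm{Av}(s,A)$ and $\sigma\subseteq A$ imply $\exists t\,O(s,\sigma,t)$, for all $s$, $A$ and $\sigma$. This is $\Pi^1_2$.

We write the truth condition for $[C]\phi$ as
\[
\forall s\in\ST\ \forall A\ \big(\mathrm{Av}(s,A)\to(s\in V_{[C]\phi}\leftrightarrow H)\big),
\]
which is $\Pi^1_2$ provided that $H$ is $\Delta^1_2$. If $C$ is finite, let $H$ say that some $\sigma_C\in\N^C$ is available at $s$ and has all its outcomes in $V_\phi$. This is a number quantifier applied to the conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition. If $C$ is cofinite, let $H$ be
\[
\exists\sigma\subseteq A\ \ \forall\tau\subseteq A\ \big(\tau|_C=\sigma|_C\to\exists t\,(O(s,\tau,t)\wedge t\in V_\phi)\big),
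\]
where $\sigma$ and $\tau$ range over profiles. Under full independence and determinism, this is the correct clause. Since $\overline C$ is finite, the quantifier over $\tau$ is a number quantifier. So $H$ is $\Sigma^1_1$.
\end{proof}

\subsection{The complexity of tame consequence}

\begin{theorem}[Complexity]
\label{thm:main}
Let $\X\in\{\ID,\SID\}$.
\begin{enumerate}
\item For every $\Pi^1_3$ set $U$ of reals, there is a computable map $u\mapsto\Gamma_u$ to sets of formulas of modal depth at most three such that $u\in U$ if and only if $\Gamma_u\models^{\mathrm t}_{\X}\bot$.
\item If $\mathcal C$ is the finite--cofinite algebra, then $\models^{\mathrm t}_{\X}$ is $\Pi^1_3$-complete. This holds both for the subset of $2^\Phi\times\Phi$ and for the set of pairs $(e,\phi)$ such that $\phi$ follows from the computably enumerable set with index $e$.
\end{enumerate}
\end{theorem}

\begin{proof}
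For the first item, let $\Psi(u)$ say $u\notin U$. Every tame $\SID$-model is a tame $\ID$-model. So by Lemmas \ref{lem:extract} and \ref{lem:realize}, $\Gamma_u$ has a tame $\X$-model exactly if $\Psi(u)$ holds.

We have $\Gamma\models^{\mathrm t}_{\X}\phi$ exactly if $\Gamma\cup\{\neg\phi\}$ has no tame $\X$-model. So Lemma \ref{lem:upper} gives the upper bounds in the second item. The lower bounds follow from the first item. For sets of natural numbers, represent $k$ by the real $0^k111\cdots$.
\end{proof}

By an \textbf{infinitary calculus}, we mean a set of rule instances, each having a sequent $(\Gamma,\phi)\in2^\Phi\times\Phi$ as its conclusion and a finite or infinite sequence of sequents as its premises. Rule instances form a Polish space. Derivations are countable well-founded trees of instances.

\begin{corollary}[No infinitary axiomatization]
\label{cor:rules}
Let $\X\in\{\ID,\SID\}$. No infinitary calculus that is Borel, or even boldface $\Sigma^1_3$, derives exactly the sequents $(\Gamma,\phi)$ with $\Gamma\models^{\mathrm t}_{\X}\phi$.
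\end{corollary}

\begin{proof}
A derivation is coded by a real, well-foundedness is $\Pi^1_1$, and boldface $\Sigma^1_3$ is closed under countable intersections and existential real quantifiers. So derivability in such a calculus is boldface $\Sigma^1_3$. Apply Theorem \ref{thm:main} to a $\Pi^1_3$ set $U$ that is universal for boldface $\Pi^1_3$. Then $U$ is a continuous preimage of $\models^{\mathrm t}_{\X}$, but it is not boldface $\Sigma^1_3$.
\end{proof}

\begin{corollary}[Independence from ZFC]
\label{cor:L}
There is a computable set $\Gamma$ of formulas of modal depth at most three such that, for $\X\in\{\ID,\SID\}$, ZFC proves: $\Gamma$ has a tame $\X$-model if and only if there is a nonconstructible real. If ZFC is consistent, it neither proves nor refutes that $\Gamma$ has a tame $\X$-model.
\end{corollary}

\begin{proof}
The set of constructible reals is $\Sigma^1_2$ \cite[Chapter 25]{Jec03}. So ``there is a nonconstructible real'' is a $\Sigma^1_3$ statement $\Psi$. Take $\Gamma=\Gamma_u$ for the zero real $u$, and use Lemmas \ref{lem:extract} and \ref{lem:realize}. The statement $\Psi$ is false in G\"odel's constructible universe and true after adding a Cohen real.
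\end{proof}

\paragraph{Remarks}
Lemma \ref{lem:extract} only uses that the outcome relation and the truth set of $q$ are Borel. So the first item of Theorem \ref{thm:main} and both corollaries remain true if Borel truth sets are required only for atoms. For the other six logics, Theorem \ref{thm:strong} shows that tame consequence is ordinary finitary derivability. Seriality plays no role in this division.

\section{Further work}
\label{sec:further}

Three questions remain open.

First, Lemma \ref{lem:upper} uses that one of $C$ and $\overline C$ is finite. If both can be infinite, the truth condition for $[C]\phi$ has two alternating quantifiers over reals. Is tame consequence then still $\Pi^1_3$?

Second, compactness fails at modal depth one by Example \ref{ex:parity}, while our reduction needs depth three. What is the exact complexity at depths one and two?

Third, the proof of Theorem \ref{thm:rep} uses finiteness of $W$ to reduce the support to finitely many votes and to choose the sets $S_C$. Which effectivity functions on a countably infinite set of outcomes come from Borel games?

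\begin{thebibliography}{AFPS21}

\bibitem[Abd87]{Abd87} J.~Abdou. Stable effectivity functions with an infinity of players and alternatives. \emph{Journal of Mathematical Economics}, 16, 1987.

\bibitem[AFPS21]{AFPS21} G.~Ashkenazi-Golan, J.~Flesch, A.~Predtetchinski, and E.~Solan. Equilibria in repeated games with countably many players and tail-measurable payoffs. arXiv:2106.03975, 2021.

\bibitem[CGM25]{CGM25} D.~Catta, R.~Galimullin, and A.~Murano. First-order coalition logic. arXiv:2505.06960, 2025.

\bibitem[CJ\AA26]{CJA26} Z.~Chen, F.~Ju, and T.~\AA gotnes. Representation theorems for actual and alpha powers over general concurrent game frames without assuming independence of agents. arXiv:2607.10567, 2026.

\bibitem[GJT13]{GJT13} V.~Goranko, W.~Jamroga, and P.~Turrini. Strategic games and truly playable effectivity functions. \emph{Autonomous Agents and Multi-Agent Systems}, 26, 2013.

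\bibitem[GLR15]{GLR15} S.~Geschke, R.~Lubarsky, and M.~Rahn. Choice and the hat game. \emph{RIMS K\^oky\^uroku}, 1949, 2015.

\bibitem[GvD06]{GvD06} V.~Goranko and G.~van Drimmelen. Complete axiomatization and decidability of alternating-time temporal logic. \emph{Theoretical Computer Science}, 353, 2006.

\bibitem[HT08]{HT08} C.~S.~Hardin and A.~D.~Taylor. An introduction to infinite hat problems. \emph{The Mathematical Intelligencer}, 30(4), 2008.

\bibitem[Jec03]{Jec03} T.~Jech. \emph{Set Theory}. Third edition, Springer, 2003.

\bibitem[Kec95]{Kec95} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[LJ24a]{LJa} Y.~Li and F.~Ju. A minimal coalition logic. arXiv:2403.14704, 2024.

\bibitem[LJ24b]{LJb} Y.~Li and F.~Ju. Completeness of coalition logics with seriality, independence of agents, or determinism. arXiv:2409.14635, 2024.

\bibitem[Mos09]{Mos09} Y.~N.~Moschovakis. \emph{Descriptive Set Theory}. Second edition, American Mathematical Society, 2009.

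\bibitem[NR19]{NR19} P.~Naumov and K.~Ros. Strategic coalitions in stochastic games. arXiv:1910.04489, 2019.

\bibitem[Pau02]{Pau02} M.~Pauly. A modal logic for coalitional power in games. \emph{Journal of Logic and Computation}, 12(1), 2002.

\bibitem[Pel69]{Pel69} B.~Peleg. Equilibrium points for games with infinitely many players. \emph{Journal of the London Mathematical Society}, 44, 1969.

\bibitem[She84]{She84} S.~Shelah. Can you take Solovay's inaccessible away? \emph{Israel Journal of Mathematics}, 48, 1984.

\bibitem[TV21]{TV21} S.~Todor\v{c}evi\'c and Z.~Vidny\'anszky. A complexity problem for Borel graphs. \emph{Inventiones Mathematicae}, 226, 2021.

\bibitem[WD26]{WD26} S.~Wang and Y.~Dou. The lattice of coalition logics between MCL and CL: coatoms and compact meets. arXiv:2610.24466, 2026.

\end{thebibliography}

\end{document}
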